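\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\hU}{\widehat{\mathcal{U}}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On exact latent dynamics with exponentially localized convolutional structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent dynamics models (LDMs) with a convolutional architecture evolve a few channels on a coarse grid by a single local rule. We determine when such a model can be exact for all times, with a number of channels independent of the size of the domain. We work on $\R^d$ and on tori of dyadic side. The latent state is bounded. The vector field and the decoder are shift invariant and Lipschitz, and their dependence on distant cells decays exponentially but need not vanish. The encoder is localized and H\"older continuous, and may depend on position and domain size. We prove that a family of solutions has such a model if and only if it is bounded, is Lipschitz in time, satisfies a localized H\"older estimate in the initial data, and has finite \emph{entropy density} $\delta$. The least number of channels then lies between $\delta$ and $200(\delta+d+1)$. We verify these conditions, with no spectral gap assumption, for a class of semilinear parabolic systems that includes reaction-diffusion, viscous Burgers and Ginzburg--Landau equations. The solutions covered are those that obey a fixed bound and either exist for all real times or start from spline data. Their filtered equations thus have an exact Markovian closure with finitely many hidden variables per cell, and the latent dimension is proportional to the volume. For the Allen--Cahn equation we show that this order is optimal, that the decoder cannot have a finite receptive field, and that a Lipschitz shift-equivariant encoder cannot be paired with a differentiable decoder.
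\end{abstract}

\section{Introduction}

A latent dynamics model (LDM) encodes the initial datum of an evolution equation, advances the code by an ordinary differential equation (ODE), and decodes the solution at any requested time. Farenga, Fresca, Brivio and Manzoni \cite{FFBM} gave this scheme a mathematical framework. Their approximation theorem rests on a \emph{perfect embedding assumption}, which postulates that an exact LDM of small dimension exists. Their architecture asks for more: the latent state is a field on a coarse grid, and the latent vector field is convolutional. The theory in \cite{FFBM} does not use this spatial structure, and scalability to large problems is left open there.

On large domains the spatial structure becomes essential. The dimension of the attractor of a parabolic equation typically grows in proportion to the volume, and on the whole space it is infinite \cite{CE}. No latent space of fixed dimension can then be exact. What one can hope for is a fixed number of latent variables \emph{per cell}, evolving by a rule that is the same in every cell and on every domain. This is also a form of the closure problem. Filtering a nonlinear equation onto a coarse grid produces memory terms, and one would like to replace the memory by finitely many hidden local variables.

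It is not clear that this is possible. Inertial manifolds are usually built from a gap in the spectrum of the linear part, and on $\R^d$ there is no gap. Models of separate cells cannot simply be glued together, since the restriction of the attractor to a single cell may already have infinite dimension \cite{CE}. Moreover, a static compression does not suffice, because the velocity of the code must be a Lipschitz function of the code.

\subsection{Contributions}

We study exact convolutional LDMs in the sense of Definition \ref{def:model}: a bounded latent state, an exponentially localized Lipschitz vector field and decoder shared by $\R^d$ and all dyadic tori, and a localized H\"older encoder that may depend on position and domain size. Our contributions are:
\begin{itemize}
\item a necessary and sufficient condition for such a model to exist, together with the bounds $\delta\le c^*\le 200(\delta+d+1)$ on the least number $c^*$ of channels (Theorem \ref{thm:main});
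\item the existence of such a model for the uniformly bounded solutions of the parabolic systems \eqref{eq:pde} that are entire in time or start from spline data, with the filtered solution among the channels (Theorem \ref{thm:pde});
\item three obstructions for the Allen--Cahn equation, concerning the latent dimension, the receptive field of the decoder and the smoothness of the autoencoder (Proposition \ref{prop:opt}).
\end{itemize}

The second item proves a form of the perfect embedding assumption that is uniform in the time horizon and in the domain size. Its regularity is weaker than the $C^1$ regularity postulated in \cite{FFBM}. The third item shows that, for a single shift-equivariant autoencoder, the $C^1$ form is false.

The construction exploits a feature stressed in \cite{FFBM}: the encoder is applied only at the initial time. The latent state may therefore carry more than the present snapshot. We let it carry codes of the solution on space-time windows of every dyadic size, added together in a fixed number of channels. When two solutions are compared, the large windows have negligible weight, and the small windows are controlled by a larger window that contains them. Only six terms remain at each site, and they lie in different channels.

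The paper is organized as follows. After a review of related work, Section \ref{sec:setting} defines the models. Section \ref{sec:main} proves the characterization and treats time discretization and neural networks. Section \ref{sec:pde} deals with parabolic problems, and Section \ref{sec:concl} lists what remains open.

\subsection{Literature review}

\paragraph{Local latent models.}
Besides \cite{FFBM}, convolutional latent propagators are used in \cite{Li}. In \cite{CLG}, a large domain is divided into patches that share one autoencoder and one neural ODE, building on the parallel reservoirs of \cite{Pathak}. The evidence that such local models suffice is numerical.

\paragraph{Exact latent representations.}
Minimal latent dimensions and exact autoencoded dynamics are studied in \cite{FMZ,Ballini,KS}. These results concern a solution manifold of finite dimension and impose no locality on the latent variables.

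\paragraph{Inertial forms and lattice reductions.}
On a bounded domain, an inertial manifold gives an exact Lipschitz ODE under a spectral gap or a spatial averaging condition \cite{FST,MPS}. An ODE with unique solutions is obtained in \cite{PRS} under an assumption on the Assouad dimension. In general an attractor need not have even a log-Lipschitz Ma\~n\'e projection \cite{EKZ}, and the authors of \cite{EKZ} ask whether an extension of the system can restore regularity. Our latent system is an extension in this spirit. On $\R^d$, a reduction to a lattice ODE is known near configurations of well separated pulses \cite{ZM}. We know of no earlier reduction of a whole extended attractor of this class to a Lipschitz lattice ODE with finitely many variables per site.

\paragraph{Entropy per unit volume.}
Collet and Eckmann \cite{CE} and Zelik \cite{Zelik} showed that the $\varepsilon$-entropy per unit volume of parabolic attractors is of order $\log(1/\varepsilon)$. Our covering argument in Section \ref{sec:pde} adapts theirs. The density $\delta$ is a variant of the metric mean dimension \cite{LW}, which is related in \cite{GS} to the compression of signals, with no evolution law for the code.

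\paragraph{Embedding techniques.}
The superposition of many scales in finitely many coordinates goes back to Assouad \cite{Assouad}. The random codes below follow the pattern of the H\"older--Ma\~n\'e theorem \cite{HK}, and the clock is the Smale--Williams solenoid. The new ingredient is the arrangement of space-time codes that makes the latent velocity Lipschitz and localized.

\section{Towards a size-independent LDM}\label{sec:setting}

\subsection{Problem formulation}

Let $d\ge1$. We use the maximum norm $|\cdot|$ on finite-dimensional real spaces. The coarse grid is $\Z^d$, and the cell of a site $x$ is $x+Q$, where $Q=[0,1)^d$. A \emph{size} is an element $N$ of $\{1,2,4,\dots\}\cup\{\infty\}$. A field on the torus of side $N$ is regarded as a field on $\R^d$ that is $N$-periodic in each variable. For $N=\infty$ periodicity means no condition.

A \emph{family} $\U$ consists of a set $\U_\infty$ of functions $u:[0,\infty)\times\R^d\to\R^q$ and, for each finite size, a subset $\U_N\subset\U_\infty$ of $N$-periodic functions. Parameters are treated as components of $u$ that are constant in time.

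Latent states belong to $\mathcal Z=\ell^\infty(\Z^d;\R^c)$, where $c$ is the number of channels. Shifts are denoted by $(T_xz)_{x'}=z_{x+x'}$. Locality is measured by the weighted norms
\[
\|z\|_{\kappa,x}=\sup_{x'\in\Z^d}2^{-\kappa|x'-x|}|z_{x'}|,
\qquad
\|w\|_{\kappa,y}=\sup_{y'\in\R^d}2^{-\kappa|y'-y|}|w(y')|.
\]

\subsection{Exact convolutional models}

We require three properties.
\begin{enumerate}
\item \emph{Locality.} The influence of one cell on another decays exponentially with their distance.
\item \emph{Size independence.} One vector field and one decoder serve every cell of every domain.
\item \emph{Uniformity in time.} The latent state stays bounded, and no constant depends on a time horizon.
\end{enumerate}
The last property excludes models that only store the initial data and the elapsed time, leaving the solution of the equation to the decoder.

\begin{definition}[Exact convolutional LDM]\label{def:model}
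An exact convolutional LDM with $c$ channels for $\U$ consists of a latent rule $f:\mathcal Z\to\R^c$, a cell decoder $g:\mathcal Z\to\ell^\infty(Q;\R^q)$ and encoders $\Psi_N$, such that the following hold for some $L\ge1$, $\kappa>0$ and $\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] The maps $f$ and $g$ are bounded by $L$ and are $L$-Lipschitz for $\|\cdot\|_{\kappa,0}$.
\item[(b)] The map $\Psi_N$ sends initial data of $\U_N$ to $N$-periodic latent states, and
\[
|\Psi_N(u_0)_x-\Psi_N(v_0)_x|\le L\|u_0-v_0\|_{\kappa,x}^\alpha .
\]
\item[(c)] For every size $N$ and every $u\in\U_N$, the solution of
\begin{equation}\label{eq:ldm}
\dot z_x(t)=f(T_xz(t)),\quad x\in\Z^d,\qquad z(0)=\Psi_N(u(0)),
\end{equation}
satisfies $|z_x(t)|\le L$ and $u(t,x+y)=g(T_xz(t))(y)$ for all $t\ge0$, $x\in\Z^d$, $y\in Q$.
\end{enumerate}
\end{definition}

The right-hand side of \eqref{eq:ldm} is globally Lipschitz on $\mathcal Z$, so the solution exists, is unique and stays $N$-periodic. For finite $N$, \eqref{eq:ldm} is an autonomous ODE of dimension $cN^d$.

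\section{Modeling of the latent dynamics on a coarse grid}\label{sec:main}

\subsection{Entropy density and the number of channels}

The relevant measure of complexity is the number of bits needed, per cell and per bit of accuracy, to describe a solution on a window that is wide in space and short in time.

\begin{definition}[Entropy density]\label{def:delta}
Let $A\ge1$ be a power of two, $k\ge1$ an integer, $N$ a size, and $b=\min(Ak,N)$. Consider the restrictions to $[0,k/A]\times[0,b)^d$ of the translates $u(t+\cdot,x+\cdot)$, with $u\in\U_N$, $t\ge0$ and $x\in\Z^d$. Let $2^{E(A,k,N)}$ be the least number of sets of diameter at most $2^{-k}$, in the supremum norm, that cover them. We put $E=0$ if $\U_N$ is empty. The entropy density of $\U$ is
\begin{equation}\label{eq:delta}
\delta=\inf_A\ \limsup_{k\to\infty}\ \sup_N\ \frac{E(A,k,N)}{k\,b^d}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
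A family $\U$ has an exact convolutional LDM if and only if there are $M\ge1$, $\gamma>0$ and $\beta\in(0,1]$ such that, for all $u,v\in\U_\infty$, $t,t'\ge0$ and $y\in\R^d$,
\begin{enumerate}
\item[\rm(H1)] $|u(t,y)|\le M$ and $|u(t,y)-u(t',y)|\le M|t-t'|$;
\item[\rm(H2)] $|u(t,y)-v(t,y)|\le M2^{Mt}\|u(0)-v(0)\|_{\gamma,y}^\beta$;
\item[\rm(H3)] $\delta<\infty$.
\end{enumerate}
In that case the least number of channels satisfies
\[
\delta\le c^*\le 200(\delta+d+1).
\]
\end{theorem}

\subsection{Stability and necessity}

\begin{proof}[Proof of necessity and of the lower bound]
Suppose that a model exists. By (a), we have $|f(T_{x'}z)-f(T_{x'}z')|\le L2^{\kappa|x'-x|}\|z-z'\|_{\kappa,x}$. Gronwall's lemma then gives, for any two latent trajectories,
\begin{equation}\label{eq:stab}
\|z(t)-z'(t)\|_{\kappa,x}\le e^{Lt}\|z(0)-z'(0)\|_{\kappa,x}.
\end{equation}
Condition (H1) follows from (a) and (c). Since $\alpha\le1$, (b) implies
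$\|\Psi_\infty(u_0)-\Psi_\infty(v_0)\|_{\kappa,x}\le L\|u_0-v_0\|_{\kappa,x}^\alpha$. Together with \eqref{eq:stab}, this gives (H2).

Now fix $A,k,N$, and set $\eta=2^{-k}e^{-Lk/A}/L$ and $R=\kappa^{-1}\log_2(2L/\eta)$. Then $R\le Ck$, with $C$ independent of $A,k,N$. Each translate in Definition \ref{def:delta} is generated by an $N$-periodic state $T_xz(t)$ with entries in $[-L,L]$. Suppose that two such states differ by at most $\eta$ at all sites within distance $R$ of $\{0,\dots,b-1\}^d$. By \eqref{eq:stab}, their outputs differ by at most $2^{-k}$ on the window. Hence
\[
E(A,k,N)\le c\,\min(b+2R,N)^d\log_2\lceil 2L/\eta\rceil .
\]
We have $\min(b+2R,N)\le(1+2C/A)b$, both when $b=N$ and when $b=Ak$. Therefore $\delta\le c(1+2C/A)^d(1+2L/A)$, and letting $A\to\infty$ gives $\delta\le c$.
\end{proof}

\subsection{Construction of the latent dynamics}

We use McShane's theorem \cite{McShane}: a real Lipschitz function on a subset of a pseudometric space extends to the whole space with the same constant. Bounds are preserved by truncating the extension. We also need a static code for one window, whose construction is given in Appendix \ref{app:code}.

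\begin{lemma}[Window codes]\label{lem:code}
Let $D>0$, $\lambda\ge1$, and let $m>32D$ be an integer. The following holds for all $s$ sufficiently large in terms of $D,\lambda,m,d$. Let $V\le(\lambda s)^d$ be a positive integer, and let $(Y,\rho)$ be a pseudometric space covered by at most $2^{16DsV}$ sets of diameter at most $2^{-16s}$. Then there is $\Gamma:Y\to[0,1]^{mV}$ such that
\begin{align}
|\Gamma(u)-\Gamma(v)|&\le 2^{15s}\rho(u,v),\label{eq:codeLip}\\
|\Gamma(u)-\Gamma(v)|\le 2^{2-s}\quad&\Longrightarrow\quad \rho(u,v)\le2^{-14s}.\label{eq:codeInv}
\end{align}
\end{lemma}

\begin{proof}[Proof of sufficiency and of the upper bound in Theorem \ref{thm:main}]
The proof has six parts. Constants $C$ are independent of the solutions, times, sites and sizes under consideration.

\medskip\noindent(i) \emph{Choice of the codes.}
Put $m=\lfloor32(\delta+1)\rfloor+1$ and fix $D$ with $\delta+1<D<m/32$. Choose $A$ for which the upper limit in \eqref{eq:delta} is less than $D-1$, and set
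\[
\lambda=16A,\qquad \kappa=1/\lambda .
\]
A \emph{scale} is a power of two $s\ge s_0$, where $s_0\ge32$ is a large power of two. For a scale $s$ and a size $N$, let
\[
h_s=s/A,\qquad I_{s,i}=[ih_s,(i+1)h_s]\quad(i\in\Z),\qquad b_s=\min(\lambda s,N),\qquad V=b_s^d .
\]
An \emph{$s$-block} is a translate of $[0,b_s)^d$ by an element of $b_s\Z^d$. For fixed $N$, the blocks of different scales are nested.

Extend each $u$ by $u(t)=u(0)$ for $t<0$, which preserves (H1). Let $\hU_N$ be the set of translates of members of $\U_N$ by elements of $\R\times\Z^d$. Give it the supremum pseudometric on $[-2h_s,3h_s]\times[0,b_s)^d$.

Take $k=16s+1$. The windows that begin at a nonnegative time are covered by $2^{E(A,k,N)}$ sets of diameter at most $2^{-k}$. A window that begins at $t<0$ is determined by the window that begins at $0$ and by the number $\max(t,-5h_s)$, which we fix up to $2^{-k}/M$. Thus $\hU_N$ is covered by
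\[
2^{E(A,k,N)}\,(5h_sM2^k+2)
\]
sets of diameter at most $2^{-16s}$. Since $\min(Ak,N)\le(1+\frac1{16s})b_s$ and $V\ge1$, this number is at most $2^{16DsV}$ for every $N$, provided $s_0$ is large.

For large $s_0$, Lemma \ref{lem:code} therefore gives codes $\Gamma_{s,N}$ on $\hU_N$. When $N\ge\lambda s$ the window is the same as for $N=\infty$, and we choose
\begin{equation}\label{eq:same}
\Gamma_{s,N}=\Gamma_{s,\infty}\qquad(N\ge\lambda s).
\end{equation}
Distribute the $mV$ entries of the code among the $V$ sites of $[0,b_s)^d$, with $m$ entries at each site. For $u\in\hU_N$, $i\in\Z$ and a site $x$ whose $s$-block has corner $x_0\in b_s\Z^d$, define
\[
a_{s,i,x}(u)=\Gamma_{s,N}\big(u(ih_s+\cdot,\,x_0+\cdot)\big)_{x-x_0}\in[0,1]^m .
\]
This is $N$-periodic in $x$, because $b_s$ divides $N$.

\medskip\noindent(ii) \emph{Superposition of the codes.}
Let $\phi(r)=\pi^{-1}\lambda\ln2\,/\cosh(\lambda r\ln2)$, which has integral one, and put
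$\omega_{s,i}(t)=\int_{I_{s,i}}\phi(t-r)\,dr$. We have $|\phi'|\le\lambda\phi$, $|\phi''|\le\lambda^2\phi$ and $\int_{|r|\ge R}\phi\le2^{1-\lambda R}$. Consequently
\begin{equation}\label{eq:weights}
\begin{gathered}
\sum_i\omega_{s,i}=1,\qquad |\dot\omega_{s,i}|\le\lambda\omega_{s,i},\qquad |\ddot\omega_{s,i}|\le\lambda^2\omega_{s,i},\\
\sum_{i:\ \dist(t,I_{s,i})\ge R}\omega_{s,i}(t)\le2^{1-\lambda R},\qquad
\omega_{s,i}(t)\ge\tfrac12-2^{-8s}\ge\tfrac14\quad\text{for } t\in I_{s,i}.
\end{gathered}
\end{equation}
We use six \emph{slots}, each made of $m$ channels, and assign the pair $(s,i)$ to the slot $(\log_2s\bmod3,\ i\bmod2)$. Define $\zeta^N_x(t;u)\in\R^{6m}$ by letting its component in a given slot be
\begin{equation}\label{eq:zeta}
\sum_{(s,i)\text{ in the slot}}2^{-s}\,\omega_{s,i}(t)\,a_{s,i,x}(u).
\end{equation}
Then $|\zeta^N_x|\le1$, $|\dot\zeta^N_x|\le\lambda$ and $|\ddot\zeta^N_x|\le\lambda^2$.

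\medskip\noindent(iii) \emph{At most six terms matter.}
Fix $N$, two elements $u,v\in\hU_N$ and a time $t$. Put
\[
e_{s,i,x}=2^{-s}\omega_{s,i}(t)\,|a_{s,i,x}(u)-a_{s,i,x}(v)|,\qquad
\Theta_x=\sup_{s,i,x'}2^{-\kappa|x'-x|}e_{s,i,x'} .
\]
Suppose that not all codes of $u$ and $v$ agree. Then $0<\Theta_x\le2^{-s_0}$ at every site. Let $\sigma=\sigma(x)$ be the power of two for which
\begin{equation}\label{eq:sigma}
2^{-6\sigma}<\Theta_x\le2^{-3\sigma}.
\end{equation}
Since $s_0\ge32$, we have $\sigma\ge8$. Call $(s,i)$ \emph{principal at $x$} if
\[
s\in\{\sigma,2\sigma,4\sigma\}\quad\text{and}\quad\dist(t,I_{s,i})<h_\sigma/2 .
\]
For each of these scales, at most two indices qualify, and they are consecutive. Hence different principal pairs lie in different slots. We claim that
\begin{equation}\label{eq:claim}
\sum_{(s,i)\text{ not principal at }x}e_{s,i,x}\le\Theta_x/4 .
\end{equation}

The pairs with $s\ge8\sigma$ contribute at most $2\cdot2^{-8\sigma}$. The pairs with $\dist(t,I_{s,i})\ge h_\sigma/2$ also contribute at most $2\cdot2^{-8\sigma}$, by \eqref{eq:weights} and $\lambda h_\sigma=16\sigma$. It remains to treat the pairs with $s\le\sigma/2$ and $\dist(t,I_{s,i})<h_\sigma/2$. There are none if $\sigma<s_0$.

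Let then $\sigma\ge s_0$. Choose $i_0$ with $t\in I_{\sigma,i_0}$, and let $B$ be the $\sigma$-block of $x$. Every site $x'\in B$ has $\kappa|x'-x|\le\sigma$, so $e_{\sigma,i_0,x'}\le2^\sigma\Theta_x\le2^{-2\sigma}$. As $\omega_{\sigma,i_0}(t)\ge1/4$, it follows that
$|a_{\sigma,i_0,x'}(u)-a_{\sigma,i_0,x'}(v)|\le2^{2-\sigma}$ at all sites of $B$. By \eqref{eq:codeInv},
\begin{equation}\label{eq:close}
|u-v|\le2^{-14\sigma}\quad\text{on }[t-2h_\sigma,t+2h_\sigma]\times B .
\end{equation}
For each remaining pair, the window read by $a_{s,i,x}$ lies in this set, because $h_\sigma/2+3h_s\le2h_\sigma$ and the blocks are nested. By \eqref{eq:codeLip}, these pairs contribute at most
\[
\sum_{s\le\sigma/2}2^{-s}\,2^{15s}\,2^{-14\sigma}\le2\cdot2^{-7\sigma}.
\]
The total is at most $6\cdot2^{-7\sigma}\le2^{-6\sigma}/4$, which proves \eqref{eq:claim}.

\medskip\noindent(iv) \emph{Comparison at the same time and site.}
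We show that, for all $u,v\in\hU_N$,
\begin{equation}\label{eq:key}
|\dot\zeta^N_x(t;u)-\dot\zeta^N_x(t;v)|+\sup_{y\in x+Q}|u(t,y)-v(t,y)|
\le C\,\|\zeta^N(t;u)-\zeta^N(t;v)\|_{\kappa,x}.
\end{equation}
If all codes agree, the left-hand side vanishes by \eqref{eq:codeInv}. Otherwise part (iii) applies. Each slot contains at most one principal pair, so the first term is at most $\frac54\lambda\Theta_x$, by \eqref{eq:weights} and \eqref{eq:claim}. The second term is at most $\Theta_x$ if $\sigma\ge s_0$, by \eqref{eq:sigma} and \eqref{eq:close}. If $\sigma<s_0$, it is at most $2M\le2M2^{6s_0}\Theta_x$.

It remains to bound $\Theta_x$. Choose $s,i,x'$ with $2^{-\kappa|x'-x|}e_{s,i,x'}\ge\Theta_x/2$. Then
\[
\Theta_{x'}\le2^{\kappa|x'-x|}\Theta_x\le2e_{s,i,x'} .
\]
By \eqref{eq:claim} at the site $x'$, the pair $(s,i)$ is principal at $x'$. All other pairs in its slot are then not principal, and they contribute at most $\Theta_{x'}/4\le e_{s,i,x'}/2$. Hence $|\zeta^N_{x'}(t;u)-\zeta^N_{x'}(t;v)|\ge e_{s,i,x'}/2$. The norm on the right of \eqref{eq:key} is therefore at least $\Theta_x/4$, and \eqref{eq:key} follows.

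\medskip\noindent(v) \emph{Comparison at different times, sites and sizes.}
Let $\vartheta(r)=\sum_{j\ge1}4^{-j}e^{2\pi\ii r/2^j}$. If $n$ is $2^a$ times an odd integer, then, in complex modulus,
\begin{equation}\label{eq:sol}
|\vartheta(r+n)-\vartheta(r)|\ge4^{-a}/3,\qquad |\vartheta'(r+n)-\vartheta'(r)|\le2\cdot8^{-a}.
\end{equation}
Indeed, the terms with $j\le a$ cancel, the term $j=a+1$ changes sign, and the remaining terms are bounded by a geometric series.

Let $\bar x\in\{0,\dots,N-1\}^d$ be the residue of $x$, with $\bar x=x$ and $1/N=0$ when $N=\infty$. The full latent state is
\begin{equation}\label{eq:z}
z^N_x(t;u)=\Big(\zeta^N_x(t;u),\ e^{2\pi\ii t/h},\ \vartheta(t/h),\ \vartheta(\bar x_1),\dots,\vartheta(\bar x_d),\ 1/N\Big),\qquad h=h_{s_0}.
\end{equation}
We call the entries after $\zeta$ the \emph{labels}. The state is $N$-periodic, and its number of real channels is
\[
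c=6m+2d+5\le192\delta+2d+203\le200(\delta+d+1).
\]
We claim that, for $u\in\hU_N$, $v\in\hU_{N'}$ and all $t,t',x,x'$,
\begin{equation}\label{eq:full}
|\dot z^N_x(t;u)-\dot z^{N'}_{x'}(t';v)|+\sup_{y\in Q}|u(t,x+y)-v(t',x'+y)|
\le C\,\|T_xz^N(t;u)-T_{x'}z^{N'}(t';v)\|_{\kappa,0}.
\end{equation}
Let $\eta$ be any number larger than the norm on the right. It suffices to bound the left-hand side by $C\eta$. As that side is bounded, we may assume that $\eta$ is small. By periodicity we may also assume that $x$ and $x'$ equal their residues.

The first label gives $t'-t=nh+r$ with $n\in\Z$ and $|r|\le C\eta$. Replacing $t'$ by $t+nh$ changes $z$, $\dot z$ and $v$ by at most $C\eta$. By \eqref{eq:sol}, each of the integers $n$ and $x'_l-x_l$, $1\le l\le d$, is then zero or divisible by a power of two not smaller than $\eta^{-1/2}/C$. The second inequality in \eqref{eq:sol} shows that the time derivatives of the labels differ by at most $C\eta$. The last label shows that $N=N'$ or $\min(N,N')\ge1/(2\eta)$.

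Let $S$ be the least scale with $2^{-S}\le\eta$. For small $\eta$ we have $S\le2\log_2(1/\eta)$, and therefore
\[
nh\in2h_S\Z,\qquad x'-x\in\lambda S\,\Z^d,\qquad N=N'\ \text{ or }\ \min(N,N')\ge\lambda S .
\]
Put $N_*=N$ if $N=N'$, and $N_*=\infty$ otherwise. Both $u$ and $\tilde v=v(nh+\cdot,\,x'-x+\cdot)$ belong to $\hU_{N_*}$. For $s\le S$, this translation preserves the $s$-blocks and the parity of $i$. By \eqref{eq:same}, the codes at these scales are the same for $N$, $N'$ and $N_*$. Thus the terms with $s\le S$ in \eqref{eq:zeta} coincide, slot by slot, for
\[
T_{x'}\zeta^{N'}(\cdot+nh;v)\ \text{ and }\ T_x\zeta^{N_*}(\cdot\,;\tilde v),
\qquad\text{and for}\qquad
\zeta^{N}(\cdot\,;u)\ \text{ and }\ \zeta^{N_*}(\cdot\,;u).
\]
The terms with $s>S$ and their time derivatives sum to at most $C\eta$ at every site. Hence $\|\zeta^{N_*}(t;u)-\zeta^{N_*}(t;\tilde v)\|_{\kappa,x}\le C\eta$. Applying \eqref{eq:key} to $u$ and $\tilde v$ proves \eqref{eq:full}.

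\medskip\noindent(vi) \emph{Vector field, decoder and encoder.}
For all $N$, $u\in\U_N$, $t\ge0$ and $x$, set
\[
f\big(T_xz^N(t;u)\big)=\dot z^N_x(t;u),\qquad g\big(T_xz^N(t;u)\big)(y)=u(t,x+y).
\]
By \eqref{eq:full}, these bounded maps are well defined and Lipschitz for $\|\cdot\|_{\kappa,0}$. We extend them to $\mathcal Z$ by McShane's theorem, one component and one point $y$ at a time. The curve $z^N(\cdot\,;u)$ is bounded, and it is $C^1$ in $\mathcal Z$ because its second derivatives are uniformly bounded. It solves the ODE in \eqref{eq:ldm} by construction.

By (H2), $u(0)$ determines $u$, so we may define $\Psi_N(u(0))=z^N(0;u)$. To check (b), let $\eta=\|u(0)-v(0)\|_{\gamma,x}$ and $r_{s,i}=\dist(0,I_{s,i})$. The window read by $a_{s,i,x}$ lies at times at most $r_{s,i}+3h_s$, and within distance $\lambda s$ of $x$. By (H2) and \eqref{eq:codeLip}, there is $C_1\ge1$ such that
\[
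|a_{s,i,x}(u)-a_{s,i,x}(v)|\le\min\big(1,\,2^{C_1(s+r_{s,i})}\eta^\beta\big)\le2^{(s+r_{s,i})/2}\eta^\alpha,\qquad \alpha=\frac{\beta}{2C_1}.
\]
The labels do not depend on $u$. Summing in \eqref{eq:zeta} gives
\[
|\Psi_N(u(0))_x-\Psi_N(v(0))_x|\le\eta^\alpha\sum_s2^{-s/2}\int_\R\phi(r)2^{|r|/2}\,dr\le C\eta^\alpha .
\]
Replacing $\kappa$ by $\min(\kappa,\gamma)$ completes the proof.
\end{proof}

\begin{remark}
The function $\vartheta$ is a weighted sum of sinusoids with geometrically decreasing frequencies, like those of the time encoding in \cite{FFBM}. Here it is generated by the latent ODE itself, so the model is autonomous.
\end{remark}

\subsection{Discrete and learnable models}

An implemented model has a finite receptive field and a positive time step. The next result bounds the effect of both, at a fixed number of channels. The constants do not depend on the domain size or on the starting time.

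\begin{proposition}\label{prop:learn}
Fix an exact convolutional LDM and an explicit Runge--Kutta scheme whose weights sum to one. There is $C$ such that, for every $\varepsilon\in(0,\frac12)$, there are ReLU networks $f_\theta,g_\theta$ that read only the sites $|x|\le C\log(1/\varepsilon)$ and have the following property. Let $u\in\U_N$ have latent trajectory $z$, let $t_0\ge0$ and $\Delta t>0$, and let $\|\hat z^0-z(t_0)\|_\infty\le\varepsilon$. Advance $\hat z^0$ by $k$ steps of the scheme with the rule $f_\theta$, and decode with $g_\theta$. The resulting field $\hat u^k$ satisfies
\[
\sup_{y\in\R^d}|u(t_0+k\Delta t,y)-\hat u^k(y)|\le Ce^{Lk\Delta t}(\varepsilon+\Delta t).
\]
The output weights of $g_\theta$ are functions on $Q$, which can be sampled on any mesh.
\end{proposition}

\begin{proof}
Precompose $f$ and $g$ with the truncation of all entries to $[-L,L]$. This preserves Definition \ref{def:model}. Setting the sites $|x|>R$ to zero now changes $f$ and $g$ by at most $L^22^{-\kappa R}$, which is at most $\varepsilon/2$ for some $R\le C\log(1/\varepsilon)$. Interpolate the resulting maps on a fine triangulation of their finite-dimensional cube. Continuous piecewise linear functions are ReLU networks \cite{Arora}. We obtain $f_\theta$ and $g_\theta$, bounded by $L$ and uniformly within $\varepsilon$ of $f$ and $g$.

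All stages of a step lie within $C\Delta t$ of $\hat z^k$. The increment at the site $x$ is therefore within $C(\varepsilon+\Delta t)$ of $f(T_x\hat z^k)$. Also, $\dot z$ is Lipschitz in time with constant $L^2$. The latent error $\epsilon_k=\|\hat z^k-z(t_0+k\Delta t)\|_\infty$ thus satisfies
\[
\epsilon_{k+1}\le(1+L\Delta t)\epsilon_k+C\Delta t(\varepsilon+\Delta t).
\]
The discrete Gronwall lemma and the Lipschitz bound on $g$ give the result.
\end{proof}

\section{Parabolic problems}\label{sec:pde}

\subsection{Problems and setup}

We consider systems on $\R^d$ of the form
\begin{equation}\label{eq:pde}
\partial_tu+\mathbf D(-\Delta)^\ell u=\sum_{\nu}\partial^\nu G_\nu(u,\mu).
\end{equation}
Here $\ell\ge1$ is an integer, and the sum runs over the multi-indices of order less than $2\ell$. The functions $G_\nu$ are smooth, and $\mathbf D$ is a constant real matrix whose eigenvalues have positive real part. The case $\ell=1$ includes reaction-diffusion systems, the viscous Burgers equation and the complex Ginzburg--Landau equation. The case $\ell=2$ includes the Swift--Hohenberg, Cahn--Hilliard and one-dimensional Kuramoto--Sivashinsky equations. Solutions are bounded continuous functions that satisfy Duhamel's formula.

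Fix an integer $r_0$. A \emph{spline} is a bounded $C^{2\ell}$ function on $\R^d$ that is a polynomial of degree at most $r_0$ on every cell. The parameter field $\mu=\mu(y)$ is a vector-valued spline, possibly constant.

Given $M\ge1$, let $\U_N$ consist of all pairs $U=(u,\mu)$ on $[0,\infty)$ that are of one of the following types:
\begin{enumerate}
\item[(E)] $U$ is the restriction of an $N$-periodic solution defined for all $t\in\R$, with $|U|\le M$ throughout;
\item[(S)] $U$ is an $N$-periodic solution on $[0,\infty)$ with $|U|\le M$, and $u(0)$ is a spline.
\end{enumerate}
Type (E) contains all trajectories on a global attractor bounded by $M$. A bound independent of $N$ is available, for example, for the Allen--Cahn equation and for the cubic Ginzburg--Landau equation with $d\le2$ (see \cite{CE}). For other equations we make no claim that such a bound exists.

\subsection{Existence of an exact closure}

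\begin{theorem}\label{thm:pde}
For every system \eqref{eq:pde}, every $r_0$ and every $M$, the family of solutions of types {\rm(E)} and {\rm(S)} has an exact convolutional LDM. Given a filter $\varphi\in C_c^\infty(\R^d)$, the model can be chosen so that its first channels at each site $x$ equal $(\varphi*u(t))(x)$ for all $t\ge0$.

In particular, on the torus of dyadic side $N$ these solutions are reproduced by an ODE of dimension $cN^d$, where $c$ and the Lipschitz constant in the maximum norm are independent of $N$.
\end{theorem}

\begin{proof}
The proof has four parts. Constants depend only on the equation, $r_0$, $M$ and the filter.

\medskip\noindent(i) \emph{Localized estimates and condition} (H2).
Let $B$ be a cube or all of $\R^d$. Put $\varpi(y)=2^{-\dist(y,B)}$ and $\|w\|_B=\sup\varpi|w|$. Since $\varpi(y)\le2^{|y-y'|}\varpi(y')$, convolution with a kernel $K$ has norm at most $[K]=\int|K(y)|2^{|y|}dy$ for $\|\cdot\|_B$, whatever $B$ is.

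The fundamental solution of the linear part is $K_t(y)=t^{-d/(2\ell)}K_1(t^{-1/(2\ell)}y)$, where $\widehat K_1(\xi)=\exp(-\mathbf D(\xi\cdot\xi)^\ell)$. Shifting the contour in the inversion formula shows that $K_1$ and its derivatives decay faster than any exponential. For $\nu$ of order $j\le2\ell$ and $0<t\le1$, scaling gives $[\partial^\nu K_t]\le Ct^{-j/(2\ell)}$. Taking the geometric mean of the bounds of orders $j$ and $j+1$ gives, for $j<2\ell$ and $|e|\le1$,
\[
[\partial^\nu K_t(\cdot+e)-\partial^\nu K_t]\le C|e|^{1/2}t^{-(j+1/2)/(2\ell)}.
\]
For $j<2\ell$, both bounds are integrable at $t=0$.

By the equivalence of norms on polynomials, the derivatives of a spline $\chi$ on a cell are controlled by its supremum there. In particular, $\|\chi(\cdot+e)-\chi\|_B\le C|e|\,\|\chi\|_B$.

Let $W=U-U'$ be the difference of two solutions bounded by $M$, with spline parameters. Then $|G_\nu(U)-G_\nu(U')|\le C|W|$. Duhamel's formula and the singular Gronwall inequality \cite[Lemma 7.1.1]{Henry} give
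\begin{align}
\|W(t+r)\|_B&\le C2^{Cr}\|W(t)\|_B,&&r\ge0,\label{eq:E1}\\
\|W(t+1,\cdot+e)-W(t+1)\|_B&\le C|e|^{1/2}\|W(t)\|_B,&&|e|\le1.\label{eq:E2}
\end{align}
Taking a single cell for $B$ in \eqref{eq:E1} proves (H2) with $\beta=\gamma=1$.

Next compare each point with a nearest point of the grid $\mathcal G=n_0^{-1}\Z^d$, where $n_0$ is a large fixed integer. From \eqref{eq:E2} and the spline estimate we obtain
\begin{equation}\label{eq:E3}
\|W(t+1)\|_B\le\tfrac14\|W(t)\|_B+2\sup_{\mathcal G}\varpi|W(t+1)|,
\qquad
\|\chi\|_B\le4\sup_{\mathcal G}\varpi|\chi| .
\end{equation}

\medskip\noindent(ii) \emph{Condition} (H1).
For any $\psi\in C_c^\infty(\R^d)$,
\begin{equation}\label{eq:filter}
\partial_t(\psi*u)=-\mathbf D\,((-\Delta)^\ell\psi)*u+\sum_\nu(\partial^\nu\psi)*G_\nu(U),
\end{equation}
and the right-hand side is bounded. Let $0<\tau\le1$ and $W=U(\tau+\cdot)-U$. Take for $\psi$ a mollifier with small fixed support, and use \eqref{eq:E2} with $B=\R^d$. This gives
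\begin{equation}\label{eq:rec}
\|W(t+1)\|_\infty\le\tfrac12\|W(t)\|_\infty+\|\psi*W(t+1)\|_\infty\le\tfrac12\|W(t)\|_\infty+C\tau .
\end{equation}
For type (E), iterating \eqref{eq:rec} from the distant past gives $\|W(t)\|_\infty\le C\tau$.

For type (S), the function $\sum_\nu\partial^\nu G_\nu(U(0))-\mathbf D(-\Delta)^\ell u(0)$ is bounded by $C$. Duhamel's formula for $u-u(0)$ then gives, for $t\le1$,
\[
\|u(t)-u(0)\|_\infty\le Ct+C\int_0^t(t-r)^{-1+1/(2\ell)}\|u(r)-u(0)\|_\infty\,dr .
\]
Hence $\|W(0)\|_\infty\le C\tau$. The bound extends to $[0,1]$ by \eqref{eq:E1}, and to all $t\ge0$ by \eqref{eq:rec}.

\medskip\noindent(iii) \emph{Condition} (H3).
Take $A=1$, $b=\min(k,N)$ and $B=[0,b)^d$. The family is invariant under lattice translations. By \eqref{eq:E1}, it suffices to cover the snapshots $\{U(t):U\in\U_N,\ t\ge0\}$ by $2^{Ckb^d}$ sets of $\|\cdot\|_B$-diameter at most $2^{-n}$, for a suitable integer $n\le Ck$.

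If $b<N$, let $\mathcal G'$ be the set of points of $\mathcal G$ within distance $n+\log_2(16M)$ of $B$. At the other grid points, $\varpi|W|\le2^{-n}/8$. If $b=N$, let $\mathcal G'=\mathcal G\cap B$. The other grid points are then redundant, by periodicity. In both cases $\mathcal G'$ has at most $Cb^d$ elements.

Consider a set of $N$-periodic solutions, as in part (i), whose diameter at some time is at most $\rho$, where $\rho\ge2^{-n}$. One unit of time later its diameter is at most $C\rho$. Sort the solutions by the values of $\varpi U$ on $\mathcal G'$ at that later time, using bins of width $\rho/8$. There are at most $2^{Cb^d}$ classes. By \eqref{eq:E3}, each class has diameter at most $\rho/2$ at the later time.

Start from $\rho=2^{\lceil\log_22M\rceil}$ and repeat this step $n'=n+\lceil\log_22M\rceil$ times. We obtain the required cover of all snapshots that have a past of length $n'$. These include all snapshots of type (E), and those of type (S) with $t\ge n'$.

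A snapshot of type (S) with $t<n'$ is determined up to $2^{-n}$ once $t$ and $U(0)$ are known up to $2^{-Ck}$, the latter in $\|\cdot\|_B$. This follows from \eqref{eq:E1} and part (ii). By the second inequality in \eqref{eq:E3}, with $\mathcal G'$ enlarged to match this accuracy, it suffices to give $Ck$ bits at each of $Cb^d$ grid points. Thus $E(1,k,N)\le Ckb^d$ for all $k$ and $N$, and $\delta<\infty$.

\medskip\noindent(iv) \emph{The filtered channels.}
Theorem \ref{thm:main} now gives an exact model. Append the channels $(\varphi*u(t))(x)$. By \eqref{eq:filter}, their time derivative is a bounded Lipschitz function of $U(t)$ on finitely many cells around $x$, and this function is the same at every site. Along the trajectories of the family, it is therefore a Lipschitz function of $T_xz(t)$ for $\|\cdot\|_{\kappa,0}$. We extend it by McShane's theorem. The new part of the encoder is a compactly supported convolution, so it satisfies (b) on bounded data.
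\end{proof}

\begin{remark}
Rescaling space preserves the form of \eqref{eq:pde}. The coarse cells may therefore have any prescribed side, however large compared with the scales of the solution. The number of channels and the constants of the model depend on this choice.
\end{remark}

\subsection{Optimality}

We turn to the Allen--Cahn equation $\partial_tu=\Delta u+u-u^3$, with the family of solutions of type (E) bounded by $1$. The first two items below use the standard unstable manifold argument, as in \cite{CE}.

\begin{proposition}\label{prop:opt}
For this family the following hold.
\begin{enumerate}
\item[\rm(a)] For finite $N$, any exact LDM for $\U_N$ with a Lipschitz decoder, convolutional or not, has latent dimension at least $c_dN^d$, where $c_d>0$ depends only on $d$.
\item[\rm(b)] In an exact convolutional LDM, $g$ cannot depend on only finitely many sites.
\item[\rm(c)] There is no exact convolutional LDM in which, for every finite $N$, the encoder $\Psi_N$ is Lipschitz, $\Psi_N(0)$ equals one spatially constant state $z^0$ independent of $N$, and the restriction of $g$ to the $N$-periodic states is differentiable at $z^0$.
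\end{enumerate}
\end{proposition}

The condition on $\Psi_N(0)$ holds whenever the encoder is a single shift-equivariant map. Thus (c) excludes a smooth convolutional autoencoder that is exact on all dyadic tori, whatever its number of channels.

\begin{proof}
On the torus of side $N$, the linearization at $0$ has eigenvalues $1-\xi\cdot\xi$, with $\xi\in(2\pi/N)\Z^d$. None of them vanishes, since $\pi^2$ is irrational. Let $X_N$ be the space of real trigonometric polynomials whose frequencies satisfy $\xi\cdot\xi<1$. Its dimension is at least $c_dN^d$.

The unstable manifold theorem \cite{Henry} gives a $C^1$ map $H(p)=p+o(\|p\|_\infty)$, defined near $0$ in $X_N$, whose values lie on solutions that stay small for all negative times. By the maximum principle these solutions stay bounded by $1$ for positive times. Hence each $H(p)$ is an initial datum of $\U_N$.

A Lipschitz map does not increase Hausdorff dimension, which proves (a). Restriction to $Q$ is injective on $X_N$, so the set of functions $H(p)|_Q$ also has dimension at least $c_dN^d$. It lies in the range of $g$ for every $N$, which proves (b).

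Suppose that a model as in (c) exists. The derivative of $g$ at $z^0$ is a linear map $J$ on the sequences of dyadic period, and $\|Jw\|_\infty\le L\|w\|_{\kappa,0}$. Both these sequences and the finitely supported ones are dense in $\mathcal Z$ for this norm. Hence $Jw=\sum_xJ_xw_x$, with $\|J_x\|\le L2^{-\kappa|x|}$. The symbol
\[
\widehat J(\xi)=\sum_xJ_x\,e^{\ii\xi x_1}:\ \mathbb C^c\to\ell^\infty(Q;\mathbb C)
\]
is therefore real analytic and $2\pi$-periodic in $\xi\in\R$.

For $p\in X_N$, the quotients $(\Psi_N(H(\epsilon p))-z^0)/\epsilon$ are bounded in a finite-dimensional space. Let $w$ be a limit point as $\epsilon\to0$. Exactness at $t=0$ gives $JT_xw=p(x+\cdot)|_Q$ for all $x$. Complexify, and take $p(y)=e^{\ii\xi y_1}$ with $\xi\in(2\pi/N)\Z$ and $|\xi|<1$. The average of $e^{-\ii\xi x_1}T_xw$ over one period is a sequence of the form $x\mapsto e^{\ii\xi x_1}w'$, and $J$ maps it to $p_\xi:=e^{\ii\xi y_1}|_Q$. So $p_\xi$ lies in the range of $\widehat J(\xi)$ for a dense set of $\xi$ in $(-1,1)$.

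Let $r$ be the largest rank of $\widehat J$, attained at $\xi_0$. Regard $[\widehat J(\xi),p_\xi]$ as a matrix with rows indexed by $Q$. Its minors of order $r+1$ are analytic and vanish on that dense set, so they vanish for all real $\xi$. By periodicity, the range of $\widehat J(\xi_0)$ contains $p_{\xi_0+2\pi n}$ for every $n\in\Z$. These functions are linearly independent, which contradicts $r\le c$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under the regularity conditions (H1) and (H2), finite entropy density is exactly what an exact convolutional LDM requires. It also determines the number of channels, up to an absolute factor and an additive term linear in $d$. For the bounded entire or spline-initialized solutions of \eqref{eq:pde}, this gives one latent rule for all times, all dyadic tori and the whole space. For the Allen--Cahn equation, the resulting latent dimension has the same order as that of the best unstructured model with a Lipschitz decoder, so locality costs only a constant factor.

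These are existence results, and several questions remain open. Proposition \ref{prop:opt} shows that the tails of the decoder are necessary, but we do not know whether the vector field can have a finite stencil. Our encoder is only H\"older continuous and uses positional labels, and we have not determined whether the labels can be removed. The set of latent trajectories is not shown to be attracting, so numerical errors may grow exponentially, as Proposition \ref{prop:learn} allows. Finally, we make no claim that the networks of that proposition are small, or that training will find them.

\appendix
\section{Additional proofs}\label{app:code}

\subsection{Proof of Lemma \ref{lem:code}}

We use the following form of Bourgain's embedding theorem \cite[Section 15.7]{Matousek}. Every metric space $(F,\rho)$ with $n\ge2$ points admits a map $P:F\to\R^r$, with $r\le C_0\log^2n$, such that
\[
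\rho(u,v)\le|P(u)-P(v)|\le C_0(\log n)\,\rho(u,v).
\]
Here $C_0$ is an absolute constant and $|\cdot|$ is the maximum norm.

\begin{proof}
Choose one point in each nonempty set of the cover, and keep only one of any chosen points at distance zero from each other. This gives a metric space $F\subset Y$ with $n\le2^{16DsV}$ points, such that every point of $Y$ is within $2^{-16s}$ of $F$. If $n\le1$, a constant map suffices. Otherwise take $P$ as above.

Let $\xi\in[0,1]^r$ and $\xi_0\in[0,1]$ be independent and uniformly distributed. On $F$, define
\[
\Lambda(u)=2^{14s+1}\,\xi\cdot P(u)+\xi_0,\qquad \Gamma_1(u)=\dist(\Lambda(u),\Z).
\]
The Lipschitz constant of $\Gamma_1$ is at most $2^{14s+1}C_0^2\log^3n$. Since $\log n$ is bounded by a polynomial in $s$, this is at most $2^{15s}$ for large $s$.

Let $u,v\in F$ satisfy $\rho(u,v)\ge2^{-14s-1}$, and put $\eta=6\cdot2^{-s}$. If $|\Gamma_1(u)-\Gamma_1(v)|\le\eta$, then $\Lambda(u)+\Lambda(v)$ or $\Lambda(u)-\Lambda(v)$ lies within $\eta$ of $\Z$. The sum is uniform modulo one, so the first event has probability at most $2\eta$. In the difference, some coordinate of $\xi$ has a coefficient of modulus at least one. Conditionally on the other coordinates, the difference is uniform on an interval of length at least one. The second event therefore has probability at most $4\eta$. The total is at most $2^{6-s}$.

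Let $\Gamma$ consist of $mV$ independent copies of $\Gamma_1$. The probability that $|\Gamma(u)-\Gamma(v)|\le\eta$ for some such pair is at most
\[
n^2\,2^{(6-s)mV}\le2^{V(32Ds-m(s-6))}.
\]
This is less than one for large $s$, because $m>32D$. Fix a realization with no such pair, and extend it to a map $Y\to[0,1]^{mV}$ by McShane's theorem. This gives \eqref{eq:codeLip}.

Finally, let $u,v\in Y$ with $\rho(u,v)>2^{-14s}$. Their nearest points in $F$ are at distance at least $2^{-14s-1}$ from each other. Passing to a nearest point changes the code by at most $2^{15s}2^{-16s}=2^{-s}$. Hence
\[
|\Gamma(u)-\Gamma(v)|>6\cdot2^{-s}-2\cdot2^{-s}=2^{2-s},
\]
which proves \eqref{eq:codeInv}.
\end{proof}

\section{Notation}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Description}\\ \midrule
$Q$, $T_x$, $N$ & Unit cell, lattice shift, domain size\\
$\U_N$, $\hU_N$ & Solutions on the domain of size $N$, and their translates\\
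$f$, $g$, $\Psi_N$ & Latent rule, cell decoder, encoder\\
$c$, $\delta$ & Number of channels, entropy density\\
$\|\cdot\|_{\kappa,x}$, $\|\cdot\|_B$ & Norms localized at a site and at a cube\\
$s$, $h_s$, $b_s$ & Scale, length of its time intervals, side of its blocks\\
$a_{s,i,x}$, $\omega_{s,i}$ & Part of a window code held at $x$, and its time weight\\
$\zeta^N$, $z^N$ & Superposed codes, full latent state\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
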